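# On the finite termination of column generation in inexact block coordinate descent methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study block gradient projection over a Cartesian product of polytopes, where each step acts on a restriction of one factor set, as in column generation. We ask whether columns eventually stop entering and leaving, without assuming strict complementarity. The restrictions are drawn from a finite family of polytopes, the stepsize is at most the reciprocal of the block curvature, and every block is selected infinitely often. We determine exactly which block selections guarantee that the active face becomes constant. They are those that are eventually equivalent to a consistently ordered cycle, in the sense of Young, on the graph of coupled blocks. For these selections the guarantee covers all quadratic objectives and, under a strict stepsize bound, all linearly convergent runs on analytic objectives. Every other selection fails on some strongly convex quadratic problem, with steps as short as desired. In network assignment with affine costs and cyclic updates of the origins, path generation always terminates with two origins and can go on forever with three.

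*Keywords:* Block coordinate descent methods; Column generation; Gradient projection; Degeneracy; Consistent orderings

## 1. Introduction

We deal with the problem

$$\min_x f(x)\qquad\text{s.t.}\quad x\in\mathcal F=\mathcal F_1\times\cdots\times\mathcal F_L\subset\mathbb R^n,\tag{1}$$

where each $\mathcal F_h$ is a polytope and $f$ is twice continuously differentiable on a product of open convex sets containing $\mathcal F$.

For very large blocks, Cassioli, Di Lorenzo and Sciandrone [5] proposed the algorithm GP-IDA. At each iteration it selects a block and takes a gradient projection step on a *restriction* of the corresponding factor set. A typical restriction is spanned by the columns in use and one new column. They proved that limit points are critical, allowing considerable freedom in the selection of the blocks. Their proof uses the finiteness of the family of restrictions to extract a subsequence along which the restriction does not change.

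This leaves a basic question: *does the generation of columns ever stop?* The number of columns is finite, but a column whose value returns to zero is discarded, and it may be generated again.

Under strict complementarity the active constraints are identified in finitely many steps, both by gradient projection [3] and by block methods [10,12]. Degenerate problems are less well understood. Burke and Moré [4] characterize when the iterates enter the face exposed by the limiting gradient. Fadili, Malick and Peyré [7] confine the iterates to strata lying between two extreme ones. Díaz, Izquierdo Lehmann, Lu and Yang [6] show that primal–dual methods identify a union of manifolds. None of these results decides whether a degenerate constraint can switch infinitely often.

We show that the answer is governed by the order of the block updates. Join two blocks by an edge when $f$ couples them. Under the assumptions of Section 2, which bound the stepsize and keep the family of restrictions finite:

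(i) if the selection is eventually equivalent to a consistently ordered cycle on this graph, the active face becomes constant, whatever rule chooses the restrictions. This holds for quadratic objectives and, with a strict stepsize bound, for linearly convergent runs on analytic ones;

(ii) for every other selection, some strongly convex quadratic problem has a variable that leaves and rejoins its bound forever, from an open set of starting points.

Consistent orderings were introduced by Young [13] for successive overrelaxation on linear systems. His device of rescaling the blocks by powers of a parameter is the starting point of our proof of (i). We observe that this rescaling also respects the inequalities that define a projection, and so produces a whole family of descent functions. To our knowledge, neither this connection nor the characterization (i)–(ii) has appeared before.

Section 2 states the assumptions and the main result. Section 3 develops the rescaling argument. Sections 4 and 5 prove (i) and (ii), respectively. Section 6 treats the working set rules of [5] and network assignment.

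**Notation.** The $h$th block of $x$ is $x_{(h)}$, and $\nabla_{(h)}f$, $\nabla^2_{(h)}f$ are the corresponding partial gradient and Hessian. The norm is Euclidean, $P_S$ is the projection onto $S$, and $a_+=\max\{a,0\}$. Positive constants $c,C$ may change from line to line. The *rate* of a sequence is $\rho(z)=\limsup_t\|z_t\|^{1/t}$, and a sequence of rate zero is called *flat*.

## 2. The decomposition scheme and the main result

```
Algorithm 1: GP-IDA with unit steps
Input: x^0 in F
for k = 0, 1, 2, ... do
    select a block h = h^k and a restriction R^k of F_h;
    replace x_(h) by the projection of x_(h) - grad_(h) f(x) onto R^k;
    call the resulting point x^{k+1};
end
```

**Assumption 1.** Each $\mathcal R^k$ is a polytope with $x^k_{(h^k)}\in\mathcal R^k\subseteq\mathcal F_{h^k}$, and only finitely many different restrictions occur.

Nothing is required of the rule that chooses $\mathcal R^k$. Further conditions are needed only to make limit points critical [5, Proposition 4].

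**Assumption 2.** Every block is selected infinitely often.

**Assumption 3.** One of the following holds.

(a) $f$ is quadratic, possibly nonconvex, and $\nabla^2_{(h)}f\preceq I$ for all $h$.

(b) $f$ is real analytic, $\nabla^2_{(h)}f\prec I$ on $\mathcal F$ for all $h$, and $\{x^k\}$ converges R-linearly.

(c) $f$ is real analytic, $\nabla^2_{(h)}f\prec I$ on $\mathcal F$ for all $h$, and $f(x)=F(Mx)+b^Tx$, where $M$ is a matrix and $F$ is a $C^2$ function with $\nabla^2F\succ0$ on $M\mathcal F$.

The Hessian bound is a stepsize condition, met by multiplying $f$ by a small constant. It implies that the step $d^k=x^{k+1}-x^k$ satisfies $f(x^{k+1})\le f(x^k)+\frac12\nabla f(x^k)^Td^k$. The Armijo search of [5] with initial step 1 therefore accepts that step, and Algorithm 1 coincides with GP-IDA.

The bound cannot be relaxed. For $f=\frac12(p^2+q^2)-\varepsilon pq$ on the single block $[0,1]^2$, with small $\varepsilon>0$, we have $\nabla^2f\preceq(1+\varepsilon)I$. The iteration $(p,q)\mapsto(\varepsilon q,\varepsilon p)$ then alternates between the two axes when started at $(1,0)$.

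**Definition 1.** A run *settles* if the smallest face of $\mathcal F$ containing $x^k$ is the same for all large $k$.

**Definition 2.** Let $G$ be a graph on $\{1,\dots,L\}$. The function $f$ is *compatible* with $G$ if $\nabla_{(h)}f$ depends only on block $h$ and its neighbours, for every $h$. Let $N_h^k$ be the number of updates of block $h$ before iteration $k$. The selection $\{h^k\}$ is *consistent* with $G$ if there are integers $\tau_1,\dots,\tau_L$ such that, for all large $k$,

$$\big|(2N_h^k+\tau_h)-(2N_j^k+\tau_j)\big|=1\qquad\text{for every edge }\{h,j\}.\tag{2}$$

For the cyclic order $1,\dots,L$, condition (2) amounts to the existence of integers $\sigma_h$ such that

$$\sigma_j=\sigma_h+1\qquad\text{for every edge }\{h,j\}\text{ with }h<j.\tag{3}$$

This is Young's condition. Our main result is the following.

**Proposition 1.** *Let $G$ be a graph and $\{h^k\}$ a selection satisfying Assumption 2.*

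*(i) Suppose that the selection is consistent with $G$ and that $f$ is compatible with $G$. Then every run of Algorithm 1 satisfying Assumptions 1 and 3 settles.*

*(ii) Suppose that the selection is not consistent with $G$, and let $s\in(0,1/3]$. Then there are boxes $\mathcal F_h$ and a quadratic $f$ compatible with $G$, with $\frac s3I\preceq\nabla^2f\preceq3sI$, such that the run with $\mathcal R^k=\mathcal F_{h^k}$ does not settle for any starting point in some nonempty open set.*

Definition 2 gives several immediate consequences.

- A consistent selection exists if and only if $G$ is bipartite.
- All cyclic orders are consistent if and only if $G$ is a forest. In particular, alternating between two blocks is consistent.
- If $G$ has an edge, taking two steps on each block before moving on is not consistent. Random reshuffling is then almost surely not consistent.
- Forward–backward sweeps over a path of three blocks are not consistent.

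Part (i) also covers exact Gauss–Seidel minimization over the restrictions when $f$ is quadratic and each $\nabla^2_{(h)}f$ is positive definite. A linear change of variables in each block gives $\nabla^2_{(h)}f=I$, and then each step of Algorithm 1 is an exact minimization.

## 3. Rescaled iterations

In this section and the next we work under the hypotheses of Proposition 1(i).

### 3.1. Reduction to two blocks

Call $2N_h^k+\tau_h$ the *stamp* of block $h$. By (2), when a late update raises a stamp from $t-1$ to $t+1$, all neighbours of that block have stamp $t$.

Let $X_0$ and $X_1$ be the coordinate subspaces of the blocks with even and odd stamps, and let $\Pi_0,\Pi_1$ be the projections onto them. Subscripts of $X$ and $\Pi$ are read modulo 2. For large $t$, let $z_t\in X_t$ collect the values taken by these blocks while their stamp is $t$. Compatibility gives

$$z_{t+1}=P_{\mathcal R_{t+1}}\big[z_{t-1}-\Pi_{t+1}\nabla f(z_{t-1}+z_t)\big],\qquad z_{t-1}\in\mathcal R_{t+1},$$

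where $\mathcal R_{t+1}\subseteq X_{t+1}$ is a product of restrictions. Blocks of equal parity are not adjacent, so the Hessian bound of Assumption 3 holds on each $X_i$.

Let $\Phi_t$ be the smallest face of $\mathcal R_t$ containing $z_t$, and let $E_t\subseteq X_t$ be the subspace parallel to it. We discard an initial segment and renumber from $t=0$, so that every pair $(\Phi_t,\Phi_{t+1})$ recurs infinitely often with the same parity of $t$. Put

$$\Gamma(z)_t=z_{t+1}-z_{t-1}+\Pi_{t+1}\nabla f(z_{t-1}+z_t),\qquad r_{t+1}=-\Gamma(z)_t.$$

By the properties of projections, $r_{t+1}\perp E_{t+1}$ and $r_{t+1}^T(z_{t+1}-z_{t-1})\ge0$.

We shall apply one estimate to several sequences. For $w_t\in X_t$ write

$$W_t=w_t+w_{t+1},\qquad \Delta_t=W_t-W_{t-1}=w_{t+1}-w_{t-1}.$$

Let $\phi$ have a bounded Hessian whose diagonal blocks on $X_0,X_1$ are $\preceq\mu I$. Suppose that

$$\mu\Delta_t+\Pi_{t+1}\nabla\phi(W_{t-1})+\hat r_{t+1}=e_t,\tag{4}$$

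where $\hat r_{t+1}\in X_{t+1}$, $\hat r_{t+1}\perp E_{t+1}$ and $\hat r_{t+1}^T\Delta_t\ge0$. Put $\phi_t=\phi(W_t)$ and $g_t=\|P_{E_t\oplus E_{t+1}}\nabla\phi(W_t)\|$. Then

$$\phi_t-\phi_{t-1}\le-\tfrac\mu2\|\Delta_t\|^2+e_t^T\Delta_t\le-\tfrac\mu4\|\Delta_t\|^2+\tfrac1\mu\|e_t\|^2,\tag{5}$$

$$g_t\le C\big(\|\Delta_t\|+\|\Delta_{t-1}\|+\|e_t\|+\|e_{t-1}\|\big).\tag{6}$$

For (5), multiply (4) by $\Delta_t$ and use Taylor's formula. For (6), project (4) at times $t$ and $t-1$ onto $E_{t+1}$ and $E_t$.

The next result follows a standard argument; compare [2,9].

**Proposition 2.** *There is $\bar x\in\mathcal F$ such that $z_t-\Pi_t\bar x$ has rate less than 1.*

**Proof.** In case (b) this holds because stamp $t$ is not reached before iteration $(t-\tau_h)/2$.

In the other cases use (4) with $w=z$, $\phi=f$, $\mu=1$, $e=0$. Then $\phi_t$ decreases to a limit $\phi_\infty$, and $g_t^2\le C(\phi_{t-2}-\phi_t)\to0$. Consequently each of the finitely many polytopes $\Phi=\Phi_t+\Phi_{t+1}$, with parallel subspace $E$, contains a point $\hat x$ with $f(\hat x)=\phi_\infty$ and $P_E\nabla f(\hat x)=0$. We claim that

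$$f(x)-f(\hat x)\le C\|P_E\nabla f(x)\|^2\qquad(x\in\Phi).$$

For a quadratic, diagonalize its Hessian on $E$. In case (c), choose $\zeta\in E$ with $M\zeta=M(x-\hat x)$ and $\|\zeta\|\le C\|M\zeta\|$. Then $f(x)-f(\hat x)\le C\|M\zeta\|^2$, while

$$c\|M\zeta\|^2\le\zeta^T\nabla f(x)\le C\|M\zeta\|\,\|P_E\nabla f(x)\|.$$

This proves the claim. Hence $\phi_t-\phi_\infty\le C(\phi_{t-2}-\phi_t)$. So $\phi_t-\phi_\infty$ decays geometrically, and by (5) so does $\Delta_t$. □

### 3.2. Admissible sequences

Translate $\bar x$ to the origin. Since $\Phi_t$ recurs, it contains the origin, and so $z_t\in E_t$. Replace $\mathbb R^n$ by the sum of all the $E_t$, restricting $f$ to this subspace and projecting $r_t$ onto it. Let

$$U=\Big(\bigcap_{t\text{ even}}E_t\Big)\oplus\Big(\bigcap_{t\text{ odd}}E_t\Big).$$

Call a pair of sequences $z_t,r_t\in X_t$ *admissible* if

$$z_t\in E_t,\qquad r_t\perp E_t,\qquad r_{t+1}^Tz_{t-1}\le0.\tag{7}$$

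Our pair is admissible. Admissibility is preserved when the terms are multiplied by arbitrary positive numbers. It is also preserved when vectors of $U\cap X_t$ are subtracted from the $z_t$.

Because every $E_t$ recurs and together they span the space, an admissible pair satisfies

$$z_t-\Pi_tv\to0\ \Rightarrow\ v\in U,\qquad\qquad r_t-\Pi_tv\to0\ \Rightarrow\ v=0.\tag{8}$$

In particular $\nabla f(0)=0$. Write $\nabla^2f(0)=I-A+J$, where $A\succeq0$ preserves $X_0$ and $X_1$, and $J$ maps each of them into the other. Define

$$\mathcal L(z)_t=z_{t+1}+Jz_t-Az_{t-1},\qquad H_\mu=\mu I+J-\mu^{-1}A.$$

If $z_t=\mu^tw_t$ with $\mu>0$, then

$$\mu^{-t}\mathcal L(z)_t=\mu\Delta_t+\Pi_{t+1}H_\mu W_{t-1}.\tag{9}$$

The matrix $H_\mu$ is *symmetric*, and its diagonal blocks are $\preceq\mu I$. Thus the rescaled iteration is again a descent method, for every $\mu>0$. This is what consistency provides.

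**Proposition 3.** *Let $(z,r)$ be any admissible pair with $\rho(z)\le\mu$, where $\mu>0$. Suppose that*

$$\mathcal L(z)_t+r_{t+1}=\mu^t\Pi_{t+1}p(t)+(\text{a sequence of rate}<\mu),$$

*where $p$ is a vector polynomial. Then there is a polynomial $q$ with coefficients in $U$ such that $z_t-\mu^t\Pi_tq(t)$ has rate less than $\mu$.*

**Proof.** *Step 1: polynomial growth.* Let $d\ge\max\{\deg p,0\}$. For an integer $m\ge1$, apply (9) with $\mu'=\mu(1+1/m)$ in place of $\mu$. The rescaled sequence tends to zero. It satisfies (4) with $\phi(W)=\frac12W^TH_{\mu'}W$ and $\|e_t\|\le C(1+t)^d(1+1/m)^{-t}$.

Summing (5) gives $\sum_t\|\Delta_t\|^2\le Cm^{2d+1}$, with $C$ independent of $m$. By the Cauchy–Schwarz inequality $\|W_m\|\le Cm^{d+1}$, and hence $\|z_m\|\le C\mu^mm^{d+1}$. After increasing $d$, we have

$$\deg p\le d,\qquad z_t=o(\mu^tt^{d+1}).\tag{10}$$

We argue by induction on $d$. Let $p_i$ be the coefficient of $t^i$ in $p$, and set

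$$w_t=\frac{z_t}{\mu^tt^d},\qquad\phi(W)=\tfrac12W^TH_\mu W-p_d^TW.$$

Then $W_t=o(t)$, and (4) holds with $\hat r_{t+1}=r_{t+1}/(\mu^tt^d)$ and an error $e_t$ specified below. From now on, inequalities are meant for large $t$.

*Step 2: a lower bound.* Consider $\phi$ on the subspace $E_t\oplus E_{t+1}$, of which there are finitely many. Diagonalization shows that

$$|\phi_t|\le C(1+g_t^2+\|W_t\|).\tag{11}$$

If $\phi$ has no critical point on the subspace, then $g_t\ge c$. Otherwise its critical points form an affine set $Z_t$, on which $\phi$ has a constant value $\beta_t$, and

$$\operatorname{dist}(W_t,Z_t)\le Cg_t,\qquad|\phi_t-\beta_t|\le Cg_t^2.\tag{12}$$

We claim that *every nonincreasing sequence $\Psi_t\ge\phi_t$ with $g_t^2\le C(\Psi_{t-2}-\Psi_t)$ is bounded below.*

Suppose not. Then $\phi_t\to-\infty$, so $g_t\ge c$ by (12), and therefore $\Psi_t\le-ct$. Since $W_t=o(t)$, (11) gives

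$$-\Psi_t\le Cg_t^2\le C(\Psi_{t-2}-\Psi_t).$$

So $-\Psi_t$ grows exponentially, which contradicts $|\phi_t|=O(t^2)$.

Whenever such a sequence $\Psi_t$ exists, it follows that $\sum g_t^2<\infty$ and that (12) applies.

*Step 3: the case $d=0$.* Here $e_t=O(\theta^t)$ for some $\theta\in(0,1)$. For a large constant $K$, (5) shows that $\Psi_t=\phi_t+K\theta^{2t}$ satisfies

$$\Psi_{t-1}-\Psi_t\ge c(\|\Delta_t\|^2+\theta^{2t}).$$

By (6) and Step 2, $\Psi_t$ has a finite limit $\Psi_\infty$. By (12), $\beta_t=\Psi_\infty$ eventually, and

$$\Psi_t-\Psi_\infty\le Cg_t^2+K\theta^{2t}\le C(\Psi_{t-2}-\Psi_t).$$

Hence $\Delta_t$ decays geometrically, and $W_t$ converges geometrically to some $v$. By (8) we have $v\in U$, and we take $q=v$.

*Step 4: boundedness when $d\ge1$.* Let

$$\psi(W)=\tfrac d2W^T(\mu I+\mu^{-1}A)W-p_{d-1}^TW+K,\qquad\psi_t=\psi(W_t),$$

with $K$ so large that $\psi(W)\ge c(1+\|W\|^2)$. Expanding $(1\pm1/t)^d$ gives

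$$e_t=-\frac1t\Pi_{t+1}\nabla\psi(W_t)+O\Big(\frac{\|\Delta_t\|}t+\frac{\psi_t^{1/2}}{t^2}\Big).\tag{13}$$

Since $\psi$ is convex, the first inequality in (5) yields

$$\phi_t-\phi_{t-1}+\frac{\psi_t-\psi_{t-1}}t\le-c\|\Delta_t\|^2+\frac{C\psi_t}{t^4}.\tag{14}$$

Therefore $\Psi_t=\phi_t+\psi_t/(t+1)$ satisfies

$$\Psi_{t-1}-\Psi_t\ge c\big(\|\Delta_t\|^2+\psi_t/t^2\big).$$

The right-hand side is at least a constant times $\|e_t\|^2$. By (6) and Step 2, $\Psi_t$ converges, and $g_t^2$, $\|\Delta_t\|^2$ and $\psi_t/t^2$ are summable.

As $W_t=o(t)$, the increments of $\psi_t/(t+1)$ tend to zero, and hence so do those of $\phi_t$. By (12), $\beta_t$ is eventually constant. We subtract this constant from $\phi$. Then $|\phi_t|\le Cg_t^2\to0$, so $\Psi_t\ge\lim\Psi_t\ge0$. Multiplying (14) by $t$ gives

$$(t+1)\Psi_t-t\Psi_{t-1}\le Cg_t^2-ct\|\Delta_t\|^2+C\psi_t/t^3.$$

Thus $(t+1)\Psi_t$ is bounded, and $\sum t\|\Delta_t\|^2<\infty$. Finally, (6) and (13) give

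$$\psi_t\le(t+1)\Psi_t+Ctg_t^2\le C+C\psi_t/t.$$

So $W_t$ is bounded.

*Step 5: convergence when $d\ge1$.* Let $W_{t_j}\to v$, and call $t_j\le t\le2t_j$ the $j$th window. Since $\sum t\|\Delta_t\|^2<\infty$, the Cauchy–Schwarz inequality shows that the sum of $\|\Delta_t\|$ over the window tends to zero. Thus $W_t\to v$ uniformly on the windows. By (12), $v\in Z_t$ throughout all late windows.

Let $Z$ be the intersection of those sets $Z_t$ that contain $v$, and let $\zeta$ be parallel to $Z$. For $t$ in a late window, $\zeta$ belongs to $E_t\oplus E_{t+1}$, while $H_\mu\zeta$ and $\nabla\phi(v)$ are orthogonal to this subspace. Hence $\zeta^T\hat r_{t+1}=0$ and $\zeta^T\nabla\phi(W_t)=0$.

Add (4) at times $t$ and $t+1$, multiply by $\zeta$, and use (13). This gives

$$\tfrac1t\,\zeta^T\nabla\psi(v)=O(\|\Delta_t\|+\|\Delta_{t+1}\|)+o(1/t)\qquad(t_j\le t<2t_j).$$

Summing over the window and letting $j\to\infty$, we get $\zeta^T\nabla\psi(v)=0$. So $v$ is the unique minimizer of $\psi$ on $Z$.

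There are finitely many possible sets $Z$, hence finitely many limit points. Since $W_t$ is bounded and $\Delta_t\to0$, the sequence converges, say to $v$. By (4) and (8), $v\in U$ and $H_\mu v=p_d$.

Now $\mathcal L$ maps $\mu^tt^d\Pi_tv$ to $\mu^t\Pi_{t+1}$ applied to a polynomial of degree at most $d$ whose $t^d$ coefficient is $H_\mu v$. Subtracting $\mu^tt^d\Pi_tv$ from $z_t$ therefore gives an admissible pair satisfying (10) with $d-1$ in place of $d$. This completes the induction. □

## 4. Consistent block selections

We now show that the iterates eventually lie in $U$. We expand them in exponentials, as in the Poincaré–Dulac method, and then exclude a flat remainder. We use the following elementary fact.

(F) *A flat sequence $a_t\ge0$ with $a_t\le C\max\{a_{t+1},\dots,a_{t+m}\}$ for all large $t$ is eventually zero.*

Indeed, a late positive term $a_t$ would give indices $t_i\ge t+i$ with $a_{t_i}\ge C^{-i}a_t$.

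**Proof of Proposition 1(i).** *Step 1: expansion.* The eigenvalues of $H_\mu$ increase strictly with $\mu$. Hence $H_\mu$ is singular only for a finite set $\Lambda_0$ of values $\mu\in(0,1)$. Let $\Lambda$ be the set of nonempty finite products of elements of $\Lambda_0$. Only finitely many elements of $\Lambda$ exceed any given positive number.

A *model* is a finite sum $y_t=\Pi_t\sum_{\nu\in\Lambda}\nu^tq_\nu(t)$, where the $q_\nu$ are polynomials with coefficients in $U$. The pair $(z-y,r)$ is then admissible.

Let $y$ be a model, and let $\mu>0$ satisfy $\rho(z-y)\le\mu$. Since $z$ and $y$ have rates below 1, the difference $\Gamma(z)-\Gamma(y)-\mathcal L(z-y)$ has rate below $\mu$. Expand $\Gamma(y)$ by Taylor's formula to a sufficiently high order, separately for even and odd $t$. We obtain polynomials $p_\nu$ with

$$\mathcal L(z-y)_t+r_{t+1}=\Pi_{t+1}\sum_{\nu\in\Lambda,\ \nu\ge\mu}\nu^tp_\nu(t)+(\text{a sequence of rate}<\mu).\tag{15}$$

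All $p_\nu$ with $\nu>\mu$ vanish. Otherwise we could divide $r$ by the size of the leading term and contradict (8). In particular, $\rho(r)\le\mu$.

Suppose now that $\mu=\rho(z-y)>0$. Proposition 3 gives a nonzero $q$ such that $z_t-y_t-\mu^t\Pi_tq(t)$ has rate below $\mu$. If the sum in (15) vanishes, then (8) shows in the same way that $\mathcal L$ annihilates $\mu^t\Pi_tq(t)$. The leading coefficient of $q$ then lies in $\ker H_\mu$, so $\mu\in\Lambda_0$. Whether or not the sum vanishes, we thus have $\mu\in\Lambda$, and $y_t+\mu^t\Pi_tq(t)$ is a model with a smaller error rate.

Starting from $y=0$, we obtain models with arbitrarily small error rate. Hence $z_t-P_Uz_t$ and $r_t$ are flat.

*Step 2: quadratic objectives.* Here $\Gamma=\mathcal L$. By induction, every model just constructed satisfies $\mathcal L(y)=0$, and every positive error rate belongs to $\Lambda_0$. So the construction ends with a model for which $\tilde z=z-y$ is flat and $\mathcal L(\tilde z)_t+r_{t+1}=0$.

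Multiply this equation by $\tilde z_{t-1}$, multiply the one for $t-1$ by $\tilde z_t$, and subtract. By (7) and the symmetry of $J$,

$$n_t^2:=\|\tilde z_t\|^2+\tilde z_{t-1}^TA\tilde z_{t-1}\le\tilde z_{t-1}^T\tilde z_{t+1}+\tilde z_{t-2}^TA\tilde z_t\le n_{t-1}n_{t+1}.$$

This is a discrete form of the logarithmic convexity used in [1]. If a late $n_t$ were positive, the ratios $n_{t+1}/n_t$ would be positive and nondecreasing from then on, contradicting flatness. Thus $z_t=y_t\in U$ for large $t$.

*Step 3: analytic objectives.* In cases (b) and (c) we have $A\succ0$. Let $T:U\to U$, defined near 0, perform a unit gradient step for $f|_U$ in $U\cap X_0$, followed by one in $U\cap X_1$. Each step has a block triangular Jacobian at 0 with positive definite diagonal blocks. So $T$ is a local analytic diffeomorphism fixing 0.

Put $u_k=P_U(z_{2k}+z_{2k+1})$. By Step 1, $u_{k+1}-T(u_k)$ is flat. Let $\Theta$ be a globally Lipschitz map of $U$ that equals $T^{-1}$ near 0. Then $\Theta(u_{k+1})-u_k$ is flat. A telescoping sum shows that

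$$\bar u_k=\lim_{m\to\infty}\Theta^m(u_{k+m})$$

exists and that $\bar u_k-u_k$ is flat. Moreover $\bar u_{k+1}=T(\bar u_k)$ for large $k$.

Write $\bar u_k=\bar z_{2k}+\bar z_{2k+1}$ with $\bar z_t\in U\cap X_t$. Both $z-\bar z$ and $\Gamma(z)=-r$ are flat, so $\Gamma(\bar z)$ is flat. Also, for large $k$,

$$\big(\Gamma(\bar z)_{2k+1},\Gamma(\bar z)_{2k+2}\big)=\chi(\bar u_k)$$

for an analytic map $\chi$ defined near 0.

The ring of germs of analytic functions is Noetherian. So for some $m$ the components of $\chi\circ T^{-m}$ lie in the ideal generated by those of $\chi,\chi\circ T^{-1},\dots,\chi\circ T^{-m+1}$. Evaluating at $\bar u_{k+m}$ gives

$$\|\chi(\bar u_k)\|\le C\max_{1\le j\le m}\|\chi(\bar u_{k+j})\|.$$

By (F), $\Gamma(\bar z)$ is eventually zero.

Consequently $\tilde z=z-\bar z$ satisfies $\mathcal L(\tilde z)_t+r_{t+1}=o(\|\tilde z_{t-1}\|+\|\tilde z_t\|)$. Multiplying by $\tilde z_{t-1}$ and using (7) and $A\succ0$, we get

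$$\|\tilde z_{t-1}\|\le C\max\{\|\tilde z_t\|,\|\tilde z_{t+1}\|\}.$$

By (F), $z_t=\bar z_t\in U$ for large $t$.

*Step 4: conclusion.* Let $\hat\Phi_t$ be the smallest face of $\Pi_t\mathcal F$ containing $z_t$. It contains $\Phi_t$, because $z_t$ is in the relative interior of $\Phi_t$. For large $t,t'$ of equal parity we have $z_{t'}\in E_t\subseteq\operatorname{aff}\hat\Phi_t$, and therefore $z_{t'}\in\hat\Phi_t$. Hence $\hat\Phi_{t'}\subseteq\hat\Phi_t$, and by symmetry the two faces coincide. The run settles. □

## 5. Inconsistent block selections

Consistency can fail in two ways. Two adjacent blocks may fail to alternate, or all adjacent blocks may alternate in an order that violates (3). We give a construction for each case.

Fix $s\in(0,1/3]$ and put $a=1-s$, $b=1-2s$. Variables named $p$ range over $[0,1]$ and all others over $[-1,1]$. Each block not mentioned has one variable $x$ and contributes $sx^2/2$ to $f$.

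Both objectives are quadratic forms, with $\frac s3I\preceq\nabla^2f\preceq3sI$ when their parameters are small. Since $f$ decreases, $\|x^k\|\le3\|x^0\|$. We start close to the origin, so only the constraints $p\ge0$ matter.

**Proposition 4.** *Let $\{h,j\}$ be an edge. Suppose that, after deleting all other blocks from the selection, the pattern $j,h,h$ occurs infinitely often. Then the conclusion of Proposition 1(ii) holds.*

**Proof.** Let $\delta=s^3/500$ and $\theta_i=i\delta$ for $1\le i\le3/\delta$. Put a variable $u$ and variables $p_i$ in block $h$, and a variable $y$ in block $j$. For small $\eta>0$ let

$$f=\frac s2(u^2+y^2-uy)+\sum_i\big(sp_i^2-\eta p_i(u-\theta_iy)\big).$$

Write $R=u/y$ and $\kappa_i=p_i/(\eta u)$, and consider the cone

$$\mathcal C=\{u,y>0,\ \ \max\{R,1/R\}\le2+s,\ \ 0\le\kappa_i\le1/s\ \text{ for all }i\}.$$

On $\mathcal C$, an update of block $h$ gives $u^+\ge au$ and

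$$R^+=aR+\frac s2+O(\eta^2),\qquad\kappa_i^+=\frac u{u^+}\Big(b\kappa_i+\frac{R-\theta_i}R\Big)_+.\tag{16}$$

An update of block $j$ leaves $\kappa_i$ unchanged and gives $1/R^+=a/R+s/2+O(\eta^2)$. The implied constants depend only on $s$. So $\mathcal C$ is invariant for small $\eta$, and $1/3\le R\le3$ on it. We start anywhere in $\mathcal C$ near the origin.

After an update of $j$ we have $1/R\le2-s/2$, and hence $R\ge1/2+s/8$. If the next update among the two blocks is of $h$, it decreases $R$ by at least $s^2/10$.

Let $\bar R$ be the upper limit of the values of $R$ just before the updates of $h$. Choose $i$ with $\bar R-\delta\le\theta_i<\bar R$. By (16), $p_i>0$ infinitely often.

Before every late update of $h$ we have $R\le\theta_i+2\delta$, and so $(R-\theta_i)/R\le6\delta$. Thus $\kappa_i^+\le(b\kappa_i+6\delta)/a$, and eventually $\kappa_i\le7\delta/s$. Before the last update of a late pattern $j,h,h$ we have

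$$R-\theta_i\le2\delta-s^2/10\le-s^2/20.$$

Therefore

$$b\kappa_i+\frac{R-\theta_i}R\le\frac{7s^2}{500}-\frac{s^2}{60}<0.$$

Hence $p_i=0$ infinitely often as well. □

Suppose now that the selection is inconsistent and that Proposition 4 does not apply. By Assumption 2, the updates of any two adjacent blocks alternate from some iteration $k_0$ on.

Renumber the blocks in the order of their first updates from $k_0$ on. The $\ell$th of these updates of a block $h$ then sees $\ell$ updates of each neighbour $j<h$ and $\ell-1$ updates of each neighbour $j>h$. So each block takes the same successive values as under the cyclic order $1,\dots,L$.

If (3) had a solution, then $\tau_h=\sigma_h-2N_h^{k_0}$ would satisfy (2). Hence $G$ has a cycle $h_0,\dots,h_{m-1},h_m=h_0$, with $m\ge3$, such that

$$\varphi=\sum_{i=0}^{m-1}\operatorname{sgn}(h_{i+1}-h_i)\ne0.\tag{17}$$

This is the flow difference of [11]. The next result completes the proof of Proposition 1(ii).

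**Proposition 5.** *In this situation the conclusion of Proposition 1(ii) holds.*

**Proof.** Put a variable $\xi_i$ in block $h_{i\bmod m}$ for $0\le i<2m$, and a variable $p$ in block $h_0$. Let $S$ be the signed shift

$$S\xi=(\xi_1,\dots,\xi_{2m-1},-\xi_0),$$

and set

$$f=\frac s2\|\xi\|^2-\varepsilon\,\xi^TS\xi+sp^2-\eta p\xi_0.\tag{18}$$

We choose $\varepsilon>0$ small first, and then $\eta>0$.

For $\eta=0$, a sweep acts on $\xi$ by a matrix $T=aI+\varepsilon Y+O(\varepsilon^2)$. Here $Y$ is obtained from $S+S^T$ by multiplying entry $(i,i')$ by $a$ whenever the block of $\xi_{i'}$ precedes that of $\xi_i$. A positive diagonal similarity, as in [8,13], transforms $Y$ into

$$\sqrt a\,(\beta S+\beta^{-1}S^{-1}),\qquad\beta=a^{-\varphi/(2m)}\ne1.$$

Its eigenvectors are $(\omega^i)_i$ with $\omega^{2m}=-1$. Its eigenvalues $\sqrt a(\beta\omega+\beta^{-1}\bar\omega)$ are distinct and nonreal. For small $\varepsilon$, the eigenvalues of $T$ are therefore simple and nonreal, its eigenvectors have $\xi_0\ne0$, and $\|T\xi\|\ge(a-s/3)\|\xi\|$.

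For $\eta>0$ a sweep gives $p^+=(bp+\eta\xi_0)_+$. Let $\tilde T$ be the matrix of a sweep on $(\xi,p)$ with this truncation omitted. It is close to $\operatorname{diag}(T,b)$. So it has one real eigenvalue, near $b$, whose eigenvector is near the $p$-axis. It also has $2m$ simple nonreal eigenvalues $\lambda$ of larger modulus. Their eigenvectors have $\xi_0\neq0$, and hence $p=\eta\xi_0/(\lambda-b)\ne0$.

Since $b<a-s/3$, the cone $\mathcal C=\{0\le p<\|\xi\|\}$ is invariant under the true sweep for small $\eta$. For $\eta=0$, the first $k_0$ iterations act invertibly on $\xi$ and preserve $p=0$. By continuity, for small $\eta$ a nonempty open set of starting points leads into $\mathcal C$ at iteration $k_0$.

We use the following fact. A real sequence $\sum_\lambda c_\lambda\lambda^\ell$, with distinct $\lambda$ and nonzero $c_\lambda$, takes both signs infinitely often if its dominant $\lambda$ are all nonreal. Indeed, its dominant part, divided by $\max|\lambda|^\ell$, is bounded and has Cesàro mean zero and positive mean square.

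If $p=0$ in all late sweeps, then $\xi\ne0$ evolves by $T$ while $\xi_0\le0$. This contradicts the fact just stated. If $p>0$ in all late sweeps, then $(\xi,p)$ evolves by $\tilde T$. It lies in $\mathcal C$, so it is not a multiple of the real eigenvector. Thus $p$ changes sign, which is again a contradiction. Both $p=0$ and $p>0$ therefore occur infinitely often. □

## 6. Working sets and network assignment problems

We return to the two rules for generating columns that are used in [5]. Consider first the factor sets

$$\mathcal F_h=\{x_{(h)}:\ a_{(h)}^Tx_{(h)}=b_h,\ \ l_{(h)}\le x_{(h)}\le u_{(h)}\},$$

where $a_{(h)}$ has no zero entry. We drop the block index and put $\sigma_i=-\nabla_if/a_i$.

A *maximal violating pair* $(i^*,j^*)$ is defined as follows. The index $i^*$ maximizes $\sigma_i$ among the indices whose bounds allow $a_ix_i$ to increase. The index $j^*$ minimizes $\sigma_j$ among those whose bounds allow $a_jx_j$ to decrease. The working set of [5] consists of this pair and all variables with inactive bounds. The restriction fixes the other variables, and it satisfies Assumption 1.

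**Proposition 6.** *With these restrictions, and under the hypotheses of Proposition 1(i), each block has a fixed index set that is its working set at every sufficiently late update that changes the block.*

**Proof.** For a suitable multiplier $\nu$, the update projects $x_i+a_i(\sigma_i-\nu)$ onto $[l_i,u_i]$ for each $i$ in the working set. If the block changes, some $a_ix_i$ increases. Then $\sigma_{i^*}\ge\sigma_i>\nu$, so $x_{i^*}$ changes. Likewise $x_{j^*}$ changes. Once the run has settled, only variables with inactive bounds change, and these form a fixed set. □

In network assignment the variables are path flows, with one simplex for each origin/destination (OD) pair. The objective is

$$f(x)=\sum_e\int_0^{v_e}c_e(v)\,dv,$$

where $v_e$ is the flow on link $e$ and $c_e$ is its cost function. Following [5], there is one block for each origin. For each OD pair, the restriction admits the paths in use and one cheapest path. Let $G$ join two origins when paths of theirs share a link.

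**Proposition 7.** *(i) Let the link costs be all affine, or all analytic with positive derivatives, and let them be scaled so that $\nabla^2_{(h)}f\prec I$ on $\mathcal F$. Suppose that the selection satisfies Assumption 2 and is consistent with $G$, as happens for two alternating origins. Then the set of paths in use is eventually constant. From then on, no update finds a path cheaper than all the used paths of its OD pair.*

*(ii) There is a network with three origins, seven OD pairs and nondecreasing affine costs, scaled in the same way, on which cyclic updates generate and discard one path infinitely often, for a nonempty relatively open set of starting flows.*

**Proof.** (i) Assumption 3(a) or 3(c) holds, so the run settles. A new path cheaper than all used ones would receive positive flow and change the face.

(ii) We realize (18) with $m=3$. Take origins $o_0,o_1,o_2$, with indices read modulo 3, and destinations $d_0,\dots,d_5,d_*$. Take links $e_0,\dots,e_5$ with distinct new endpoints, and a link $e_*$ from $o_0$ to a further new node. Add one connecting link for each arrow in the following table.

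| OD pair | First path | Flow | Second path | Flow |
|---|---|---|---|---|
| $(o_i,d_i)$, $1\le i\le5$ | $o_i\to e_i\to d_i$ | $1+\xi_i/\sqrt2$ | $o_i\to e_{i-1}\to d_i$ | $1-\xi_i/\sqrt2$ |
| $(o_0,d_0)$ | $o_0\to e_5\to e_0\to d_0$ | $1+\xi_0/\sqrt2$ | $e_*\to d_0$ | $1-\xi_0/\sqrt2$ |
| $(o_0,d_*)$ | $e_*\to d_*$ | $p/\sqrt2$ | $o_0\to d_*$ | $1-p/\sqrt2$ |

These OD pairs have no other paths, because $e_5$ cannot be reached from $o_1$. The coordinates $(\xi,p)$ are isometric.

Give $e_0,\dots,e_5$ the cost slope $2\varepsilon$, and give $e_*$ the slope $2\eta$. Up to affine terms, these links contribute

$$\tfrac\varepsilon2\|\xi-S\xi\|^2+\tfrac\eta2(p-\xi_0)^2$$

to $f$. Each path ends with a link of its own. Give these last links the slope $s-2\varepsilon$ for $d_1,\dots,d_5$, the slope $s-2\varepsilon-\eta$ for $d_0$, and the slope $2s-\eta$ for $d_*$. Choose nonnegative constant terms on them so that the two paths of each pair cost the same at $(\xi,p)=0$. All remaining links have zero cost.

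Then $f$ equals (18) up to a constant, and the Hessian bound holds for small $s$. With two paths for each OD pair, the restricted projection equals the unrestricted one. The three origins form a triangle, for which $\varphi=1$ in (17). By Proposition 5, the path $e_*\to d_*$ is generated and discarded infinitely often. □

Proposition 1 is qualitative and gives no bound on the iteration at which a run settles. It also leaves open the case of sublinearly convergent runs on analytic objectives, and the Frank–Wolfe variant of [5].

## References

[1] S. Agmon, L. Nirenberg, Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space, Communications on Pure and Applied Mathematics 20 (1967) 207–229.

[2] H. Attouch, J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, Mathematical Programming 116 (2009) 5–16.

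[3] J.V. Burke, J.J. Moré, On the identification of active constraints, SIAM Journal on Numerical Analysis 25 (1988) 1197–1211.

[4] J.V. Burke, J.J. Moré, Exposing constraints, SIAM Journal on Optimization 4 (1994) 573–595.

[5] A. Cassioli, D. Di Lorenzo, M. Sciandrone, On the convergence of inexact block coordinate descent methods for constrained optimization, European Journal of Operational Research 231 (2013) 274–281.

[6] M. Díaz, P. Izquierdo Lehmann, H. Lu, J. Yang, Active set identification and rapid convergence for degenerate primal-dual problems, arXiv:2602.10436 (2026).

[7] J. Fadili, J. Malick, G. Peyré, Sensitivity analysis for mirror-stratifiable convex functions, SIAM Journal on Optimization 28 (2018) 2975–3000.

[8] N. Hatano, D.R. Nelson, Localization transitions in non-Hermitian quantum mechanics, Physical Review Letters 77 (1996) 570–573.

[9] Z.Q. Luo, P. Tseng, Error bounds and convergence analysis of feasible descent methods: a general approach, Annals of Operations Research 46 (1993) 157–178.

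[10] J. Nutini, I. Laradji, M. Schmidt, Let's make block coordinate descent converge faster: faster greedy rules, message-passing, active-set complexity, and superlinear convergence, Journal of Machine Learning Research 23 (2022) 1–74.

[11] O. Pretzel, On reorienting graphs by pushing down maximal vertices, Order 3 (1986) 135–153.

[12] S.J. Wright, Accelerated block-coordinate relaxation for regularized optimization, SIAM Journal on Optimization 22 (2012) 159–186.

[13] D. Young, Iterative methods for solving partial difference equations of elliptic type, Transactions of the American Mathematical Society 76 (1954) 92–111.
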